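# How Much Independence Does a Sparse Linear Bandit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $s$-sparse linear contextual bandit in dimension $d$ with $k$ independently drawn arms per period. When the coordinates of each arm are mutually independent, regret $\tilde O(\sqrt{sT})$ is known to be attainable, with only logarithmic dependence on $k$ and $d$. We determine what is attainable when only every $m$ coordinates are independent. For $s\ge\log k$, and for $d$ and $T$ above explicit polynomial thresholds, the minimax regret is
$$\tilde\Theta\Big(\sqrt{\big(s+(sk)^{1/(\lfloor m/4\rfloor+1)}\big)\,T}\Big).$$
Thus three-wise independence gains nothing over the general rate $\sqrt{skT}$, and every four further orders of independence multiply by $s$ the number of arms that can be handled at rate $\sqrt{sT}$. For fixed $s$ and $m\ge2$, regret $\tilde O(\sqrt T)$ is possible if and only if $m\ge s$. The upper bound corrects best subset selection on a learned low-dimensional subspace. The lower bound combines BCH and Reed–Solomon codes.

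## 1 Introduction

In recommendation and treatment assignment, a decision maker repeatedly chooses among candidates described by many features, few of which affect the outcome. The sparse linear contextual bandit is the basic model of this task. In period $t\in\{1,\dots,T\}$ the learner sees covariates $X_{t,1},\dots,X_{t,k}\in\mathbb R^d$, drawn independently from an unknown distribution $P_0$. It picks an arm $i_t$ and receives
$$Y_t=\langle X_{t,i_t},\theta^*\rangle+\varepsilon_t ,$$
where $\theta^*$ has at most $s$ nonzero coordinates. Its regret is
$$R_T=\sum_{t=1}^T\Big(\max_{i\le k}\langle X_{t,i},\theta^*\rangle-\langle X_{t,i_t},\theta^*\rangle\Big).$$

General methods pay polynomially for either $d$ or $k$. Wang, Chen, Fang, Wang and Li (2020) avoid both costs when the $d$ coordinates of $P_0$ are mutually independent. Their policy reads only the coordinates chosen so far by best subset selection. The other coordinates of the played arm then keep their original distribution and are explored for free. They leave weaker assumptions as an open direction.

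This mechanism involves only a few coordinates at a time, which suggests a quantitative question. *If only every $m$ coordinates are independent, what is the best possible regret?* For estimating $\theta^*$ from uniformly sampled arms, $m=2$ is already as good as full independence. We show that for regret there is a whole hierarchy of rates, with a step at each multiple of four.

### 1.1 Literature Review

Without distributional assumptions, SupLinUCB-type methods give regret $\tilde O(\sqrt{dT})$ for finitely many arms (Auer, 2002). The rate $\tilde O(\sqrt{sdT})$ is available for arbitrary action sets (Abbasi-Yadkori et al., 2012; Hanna et al., 2023). Reductions to regression give $\tilde O(\sqrt{skT})$ (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Flynn et al. (2025) prove matching bounds of this order in a nonparametric model with adversarial contexts.

With a well-conditioned covariance, explore-then-commit gives $\tilde O(s^{1/3}T^{2/3})$ (Li et al., 2022). Hao et al. (2020) show that the exponent $2/3$ is necessary for some fixed action sets. We borrow their idea of making the informative arms costly.

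Another line of work obtains $\sqrt T$ or faster rates from diversity or compatibility conditions (Oh et al., 2021; Ren and Zhou, 2020; Lee et al., 2025). These conditions keep the covariance of greedy or optimal arms well conditioned. Limited independence provides no such guarantee uniformly in $k$. To our knowledge, no earlier work relates regret to the order of independence of the coordinates.

**Table 1.** Regret bounds, with logarithmic factors and additive terms independent of $T$ omitted.

| Reference | Covariates | Regret |
|---|---|---|
| Foster and Rakhlin (2020) | arbitrary | $\sqrt{skT}$ |
| Li et al. (2022) | well-conditioned covariance | $s^{1/3}T^{2/3}$ |
| Wang et al. (2020) | mutually independent coordinates | $\sqrt{sT}$ |
| This paper, with lower bound | $m$-wise independent coordinates | $\sqrt{(s+(sk)^{1/(\lfloor m/4\rfloor+1)})T}$ |
| This paper | $m$-wise independent, $m\ge s$ | $\sqrt{sT}$ |

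Several of our tools have known origins. Sampling arms in inverse proportion to their estimated gaps goes back to Abe and Long (1999). Our reward-free design follows Zanette et al. (2021). Our debiasing weights are of the kind used by Javanmard and Montanari (2014) and Athey et al. (2018). Kane and Nelson (2014) use moments of quadratic forms under limited independence. Kelner et al. (2023) study offline sparse regression with a few outlying eigenvalues.

### 1.2 Major Contributions

Throughout, $m,k,T\ge2$, $1\le s\le d$, and
$$\ell=\lfloor m/4\rfloor,\qquad \kappa=(sk)^{1/(\ell+1)},\qquad L=\log(kdT).$$
Let $\mathfrak R_m$ be the minimax expected regret under $m$-wise independence, defined precisely in Section 3.1. The following corollary summarizes Theorems 1 and 2.

**Corollary 1.** *If $s\ge\log k$, $d\ge\kappa$ and $T\ge(s+\kappa)\kappa^2$, then*
$$\mathfrak R_m=\tilde\Theta\big(\sqrt{(s+\kappa)T}\big).$$

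The dimension may be much larger than $T$. Since $\kappa\le s$ exactly when $k\le s^\ell$, the rate $\sqrt{sT}$ survives up to about $s^{\lfloor m/4\rfloor}$ arms and no further. For example, with $k=s^2$ arms, eight-wise independence suffices and seven-wise independence does not. Theorem 3 treats fixed sparsity and identifies $m=s$ as the threshold for polylogarithmic dependence on $k$.

The exponent comes from a tradeoff. Suppose $K$ arms are plausibly optimal. Sampling them uniformly and fitting a sparse model costs an effective dimension $sK$. On the other hand, $K$ out of $k$ independent draws cannot all lie in a set of probability much below $K/k$. Limited independence then implies that only about $(k/K)^{1/\ell}$ directions are poorly explored. We find those directions and estimate them separately, at an additive cost. The two costs are equal at $\kappa$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_G^2=v^\top Gv$, and $[v]_S$ for the restriction of $v$ to $S$. The orthogonal projection onto $U$ is $\Pi_U$, and $\Pi_U^\perp=I-\Pi_U$. The played covariate is $X_t=X_{t,i_t}$, and the context is $\mathbf X_t=(X_{t,1},\dots,X_{t,k})$. A fresh independent context is written $\mathbf x=(x_1,\dots,x_k)$, and $f^*(\mathbf x,i)=\langle x_i,\theta^*\rangle$.

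Constants, including those in $\lesssim$, depend only on the parameters $\sigma,\rho,r,\nu$ of Section 3.1. Tildes hide fixed powers of $L$. "With high probability" means with probability at least $1-C/T$.

**Paper Organization.** Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Methodologies

The best subset selection (BSS) estimator is a least squares fit over $\{\theta:\|\theta\|_0\le s,\ \|\theta\|\le r\}$. The algorithm takes an integer $N$, which will be of order $L^2\kappa$. For sufficiently large constants $C_1$ and then $C_2$, it uses $C_1$ in (1) below and sets
$$K=\big\lceil\max\{8eN/s,\ \log_2(2T)\}\big\rceil,\qquad \beta=2\sigma r\sqrt L,\qquad V=C_2(s+N)L^{10}.$$
All ties are resolved by fixed measurable rules.

### 2.1 The Split-Predict Subroutine

A *candidate rule* $A$ assigns to each context a nonempty set of arms. Call a context *crowded* if $|A(\mathbf x)|>K$. The subroutine plays only candidates, and aims to predict the rewards of all candidates of a fresh context at once. It has access to a pilot estimate $\theta_0$.

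**Algorithm 1: Split-Predict$(A,n)$.**

1. For $n$ periods, play uniformly from $A(\mathbf X_t)$. Let $\hat\theta$ be the BSS estimator from these periods, and let $n_c$ be the number of crowded ones. Define
$$\|\Delta\|_\circ^2=\sum_{t\le n}\langle X_t,\Delta\rangle^2+L^4\|\Delta\|_1^2 .$$
2. Choose a subspace $U\subseteq\mathbb R^d$ of least dimension such that
$$n_c\|\Pi_U^\perp\Delta\|^2\le C_1\|\Delta\|_\circ^2\quad\text{for all }\Delta\in\mathbb R^d. \tag{1}$$
3. Set $G=I_d$ and play $n$ more periods. In a crowded period, play the candidate maximizing $\|\Pi_UX_{t,i}\|_{G^{-1}}$, and add $(\Pi_UX_t)(\Pi_UX_t)^\top$ to $G$. Otherwise play the first candidate.
4. Let $\mathbb X\in\mathbb R^{2n\times d}$ and $Y\in\mathbb R^{2n}$ contain all played covariates and rewards. For $u\in U$, define
$$a(u)=\arg\min_a\big\{\|a\|^2+L^{-4}\|u-\mathbb X^\top a\|_\infty^2\big\},\qquad h(u)=\langle u,\theta_0\rangle+\langle a(u),Y-\mathbb X\theta_0\rangle .$$
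5. Return the predictor $f$ obtained by clipping to $[-\beta,\beta]$ the function
$$\tilde f(\mathbf x,i)=\begin{cases}\langle\Pi_U^\perp x_i,\hat\theta\rangle+h(\Pi_Ux_i)&\text{if $\mathbf x$ is crowded},\\ \langle x_i,\hat\theta\rangle&\text{otherwise.}\end{cases}$$

Condition (1) says that uniform sampling has explored every direction orthogonal to $U$. Step 3 explores $U$ itself. None of the $2n$ choices depends on the rewards observed during the call.

### 2.2 The Layered-BSS Algorithm

The main algorithm works in epochs of growing length. In each epoch it calls the subroutine once for every scale of estimated gap, and gives fewer periods to larger gaps.

**Algorithm 2: Layered-BSS.**

1. Play uniformly for $n_0=s\min\{s,N\}$ periods, and let $\theta_0$ be the resulting BSS estimator. Set $f_0=0$.
2. For $\tau=1,2,\dots$, stopping at time $T$:
   - Set $\delta_\tau=\sqrt{LV/2^\tau}$ and $\hat g_{\tau-1}(\mathbf x,i)=\max_{i'}f_{\tau-1}(\mathbf x,i')-f_{\tau-1}(\mathbf x,i)$.
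   - For $j=0,\dots,\tau$, let $A_{\tau,j}(\mathbf x)=\{i:\hat g_{\tau-1}(\mathbf x,i)\le2^j\delta_\tau\}$. Let $f_{\tau,j}$ be the output of Split-Predict$(A_{\tau,j},2^{\tau-j})$.
   - Set $f_\tau(\mathbf x,i)=f_{\tau,j}(\mathbf x,i)$, where $j$ is the least index with $i\in A_{\tau,j}(\mathbf x)$.

Such an index exists because $2^\tau\delta_\tau\ge2\beta$.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 1.** The covariates are i.i.d. copies of a vector $X\sim P_0$ that satisfies:

- (A1) $\mathbb EX=0$ and $\mathbb E e^{\langle a,X\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$.
- (A2) $\mathbb EXX^\top\succeq\rho I_d$, where $\rho>0$.

**Assumption 2.** We have $\|\theta^*\|_0\le s$ and $\|\theta^*\|\le r$. The noises are centered, $\nu$-sub-Gaussian, and independent of one another and of the covariates.

**Assumption 3.** Every set of at most $m$ coordinates of $X$ is mutually independent.

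Under Assumption 3, (A2) just says that each coordinate has variance at least $\rho$. Taking $m=d$ gives the setting of Wang et al. (2020).

We define $\mathfrak R_m$ as the infimum over policies of the supremum of $\mathbb ER_T$ over instances satisfying Assumptions 1–3, with $\sigma=2$, $\rho=r=1$ and standard Gaussian noise.

### 3.2 Regret Analysis of Layered-BSS

The upper bound uses independence only through the following property.

**Definition 1.** A positive integer $N$ is *admissible* if every $N$-dimensional subspace $U$ satisfies
$$\mathbb P\big(\|\Pi_UX\|^2\le\rho N/2\big)\le N/(sk).$$

**Theorem 1.** *Under Assumptions 1 and 2, Layered-BSS with an admissible $N$ satisfies*
$$\mathbb ER_T\lesssim L^7\sqrt{(s+N)T}+\sqrt L\,s\min\{s,N\}.$$
*Under Assumption 3, $N=\lceil CL^2\kappa\rceil$ is admissible for a large constant $C$. Hence*
$$\mathbb ER_T=\tilde O\big(\sqrt{(s+\kappa)T}+s\min\{s,\kappa\}\big).$$

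The algorithm does not know $P_0$, and the theorem holds for all $s,k,d,T$. The proof is in Appendix A.

### 3.3 Lower Bound

**Theorem 2.** *If $T\ge s$, then*
$$\mathfrak R_m\gtrsim\sqrt{T\Big(s+\min\big\{\kappa\,k^{-16/s}L^{-5},\ d,\ (T/L)^{1/3}\big\}\Big)} .$$
*This holds even if the learner is told $P_0$.*

The proof is in Appendix B. Under the conditions of Corollary 1, we have $k^{-16/s}\ge e^{-16}$, $T\ge\max\{s,\kappa^3\}$ and $s\kappa\le\sqrt{(s+\kappa)T}$. Theorems 1 and 2 therefore imply the corollary.

### 3.4 The Threshold for Fixed Sparsity

Some condition on $s$ is needed in Corollary 1, because the hierarchy ends when $m$ reaches $s$.

**Theorem 3.** *(a) If $m\ge s$, then under Assumptions 1–3 some policy has $\mathbb ER_T=\tilde O(\sqrt{sT})$.*

*(b) If $m<s$, then for infinitely many $k$, with $T=k$ and any $d\ge\max\{s,k\}$,*
$$\mathfrak R_m\gtrsim k^{1/(2(\ell+1)(m+2))}\sqrt T .$$

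The proof is in Appendix C.

## 4 Conclusion

The order of independence of the coordinates interpolates between the rates $\sqrt{skT}$ and $\sqrt{sT}$ through the effective dimension $s+(sk)^{1/(\lfloor m/4\rfloor+1)}$.

Our results are statistical. Like the algorithms of Wang et al. (2020), ours uses best subset selection. It also uses the subspace search (1), for which we claim no efficient implementation. We have not optimized the logarithmic factors. Two ranges remain partly open: horizons shorter than those in Corollary 1, and the range $m<s<\log k$, where our bounds on the effective dimension differ by a factor $k^{16/s}$.

# Appendix

## A Proof of Theorem 1

Integrating the sub-Gaussian tail bound gives two facts. For every fixed $v$ and every event $\mathcal E$ of probability $w>0$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\max_i\langle x_i,v\rangle^2\big]\lesssim w\log(2k/w)\,\|v\|^2. \tag{2}$$
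Also,
$$\mathbb E\max_i\big(|f^*(\mathbf x,i)|-\beta\big)_+^2\lesssim1/T. \tag{3}$$
We use three lemmas, which are proved in Appendix D.

**Lemma 1.** *Under Assumptions 1 and 3, $N=\lceil CL^2\kappa\rceil$ is admissible for a large constant $C$.*

**Lemma 2.** *Let $n\le T$, and let $\mathbf Z,\mathbf Z_1,\dots,\mathbf Z_n$ be i.i.d. tuples of at most $k$ vectors in $\mathbb R^d$. Suppose that, for all $y>0$, the largest absolute entry of $\mathbf Z$ exceeds $y$ with probability at most $2kd\,e^{-y^2/(2\sigma^2)}$. Put $F_\Delta(\mathbf Z)=\max_{z\in\mathbf Z}|\langle z,\Delta\rangle|$. With high probability, for all $\Delta\in\mathbb R^d$,*
$$\sum_tF_\Delta(\mathbf Z_t)^2\lesssim n\,\mathbb EF_\Delta(\mathbf Z)^2+L^4\|\Delta\|_1^2,\qquad n\,\mathbb EF_\Delta(\mathbf Z)^2\lesssim\sum_tF_\Delta(\mathbf Z_t)^2+L^4\|\Delta\|_1^2 .$$

**Lemma 3.** *If the design is independent of the noise, the BSS error $\hat\Delta=\hat\theta-\theta^*$ satisfies $\sum_t\langle X_t,\hat\Delta\rangle^2+L^4\|\hat\Delta\|_1^2\lesssim sL^4$ with high probability.*

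By (2), each period has expected regret $O(\sqrt L)$. This accounts for the first $n_0$ periods, and we may assume $n_0\le T$.

Consider a call of Split-Predict with $n\le T$. Condition on the preceding history, so that $A$ and $\theta_0$ are fixed. Put
$$b=\|\theta_0-\theta^*\|_1,\qquad \mathrm{err}(\mathbf x)=\max_{i\in A(\mathbf x)}|f(\mathbf x,i)-f^*(\mathbf x,i)|.$$
Steps 1–4 prove that
$$\mathbb E\,\mathrm{err}(\mathbf x)^2\lesssim\frac{(s+N)L^5+NL^6b^2}{n}. \tag{4}$$
Step 5 converts (4) into a regret bound.

Clipping gives $|f-f^*|\le\min\{2\beta,|\tilde f-f^*|\}+(|f^*|-\beta)_+$. By (3), it suffices to bound the squared error of $\tilde f$ truncated at $4\beta^2$. An event of probability $O(1/T)$ then contributes $O(L/n)$ and can be discarded. On crowded contexts we treat the two summands of $\tilde f$ separately, each with this truncation.

**Step 1. Contexts with few candidates.** Let $I$ be uniform on $A(\mathbf x)$. Apply Lemma 2 to the first $n$ played covariates, and Lemma 3 to $\hat\theta$. With high probability,
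$$n\,\mathbb E\langle x_I,\Delta\rangle^2\lesssim\|\Delta\|_\circ^2\ \text{ for all }\Delta,\qquad\text{and}\qquad\|\hat\Delta\|_\circ^2\lesssim sL^4. \tag{5}$$
On an uncrowded context, the largest squared error over $A(\mathbf x)$ is at most $K$ times the average. These contexts contribute $O(KsL^4/n)=O((s+N)L^5/n)$.

**Step 2. Crowded contexts leave few directions unexplored.** Let $\mathcal C$ be the event that $\mathbf x$ is crowded, and let $w=\mathbb P(\mathcal C)$. If $nw\le8L$, crowded contexts contribute $O(L^2/n)$ and (4) follows. Assume therefore that $nw>8L$. Then $w\ge1/T$, and $nw/2\le n_c\le2nw$ with high probability.

We claim that $\Sigma=\mathbb E[x_Ix_I^\top\mid\mathcal C]$ has fewer than $N$ eigenvalues below $\rho/8$. Suppose otherwise, and let $W$ be spanned by $N$ corresponding orthonormal eigenvectors. Call arm $i$ *short* if $\|\Pi_Wx_i\|^2\le\rho N/2$. By admissibility, the number of short arms is binomial with mean at most $N/s\le K/(8e)$. Chernoff's bound shows that it reaches $K/2$ with probability at most $4^{-K/2}\le w/2$.

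So, given $\mathcal C$, with probability at least $1/2$ fewer than half of the candidates are short. Hence $I$ is not short with conditional probability at least $1/4$. This gives $\operatorname{tr}(\Pi_W\Sigma)\ge\rho N/8$, a contradiction.

Let $U_0$ be spanned by the eigenvectors with eigenvalue below $\rho/8$. By the first part of (5),
$$n_c\|\Pi_{U_0}^\perp\Delta\|^2\le\frac{16}{\rho}\,nw\,\Delta^\top\Sigma\Delta\le\frac{16}\rho\,n\,\mathbb E\langle x_I,\Delta\rangle^2\lesssim\|\Delta\|_\circ^2 .$$
Thus $U_0$ satisfies (1) when $C_1$ is large, and so $\dim U<N$.

Now condition on the first $n$ contexts and choices, and write $\Pi=\Pi_U$. By (2), (1) and (5), the first summand of $\tilde f$ contributes
$$\mathbb E_{\mathbf x}\big[\mathbf 1_{\mathcal C}\max_i\langle x_i,\Pi^\perp\hat\Delta\rangle^2\big]\lesssim wL\|\Pi^\perp\hat\Delta\|^2\lesssim sL^5/n .$$

**Step 3. Debiasing on $U$.** Let $J$ be the set of crowded periods among the last $n$. Apply Lemma 2 to the tuples $(\mathbf 1\{t\in J\}\Pi^\perp X_{t,i})_{i\le k}$. Its tail condition holds because each entry of $\Pi^\perp X$ is $\sigma$-sub-Gaussian. Together with (2) and (1), it gives, with high probability and for all $\Delta$,
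$$\sum_{t\in J}\langle X_t,\Pi^\perp\Delta\rangle^2\lesssim nwL\|\Pi^\perp\Delta\|^2+L^4\|\Delta\|_1^2\lesssim L\|\Delta\|_\circ^2 .$$
Since $\Pi\Delta=\Delta-\Pi^\perp\Delta$, the final matrix $G$ satisfies
$$\|\Pi\Delta\|_G^2=\|\Pi\Delta\|^2+\sum_{t\in J}\langle X_t,\Pi\Delta\rangle^2\lesssim L\big(\|\mathbb X\Delta\|^2+L^4\|\Delta\|_1^2\big). \tag{6}$$

Apply the Hahn–Banach theorem to the subspace $\{(\mathbb X\Delta,\Delta)\}$ of $\mathbb R^{2n}\times\mathbb R^d$. It shows that the dual of the norm $(\|\mathbb X\Delta\|^2+L^4\|\Delta\|_1^2)^{1/2}$ is
$$u\mapsto\min_a\big(\|a\|^2+L^{-4}\|u-\mathbb X^\top a\|_\infty^2\big)^{1/2}.$$
For $u\in U$ we have $|\langle u,\Delta\rangle|\le\|u\|_{G^{-1}}\|\Pi\Delta\|_G$. Therefore (6) implies
$$\|a(u)\|^2\lesssim L\|u\|_{G^{-1}}^2,\qquad\|u-\mathbb X^\top a(u)\|_\infty^2\lesssim L^5\|u\|_{G^{-1}}^2 .$$
With $\varepsilon$ the vector of the $2n$ noises, the error of $h$ is
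$$h(u)-\langle u,\theta^*\rangle=\langle u-\mathbb X^\top a(u),\theta_0-\theta^*\rangle+\langle a(u),\varepsilon\rangle .$$
The weights, and all events used to bound them, are independent of $\varepsilon$. Put $\omega(\mathbf x)=\max_{i\in A(\mathbf x)}\|\Pi x_i\|_{G^{-1}}^2$. The sub-Gaussian maximal inequality gives
$$\mathbb E_\varepsilon\min\Big\{4\beta^2,\max_{i\in A(\mathbf x)}\big(h(\Pi x_i)-\langle\Pi x_i,\theta^*\rangle\big)^2\Big\}\lesssim(L^2+L^5b^2)\min\{1,\omega(\mathbf x)\}. \tag{7}$$

**Step 4. The elliptical potential.** Let $G_t\preceq G$ be the matrix just before period $t$. The context $\mathbf X_t$ is independent of $G_t$ and is distributed as $\mathbf x$. The greedy choice of arm therefore gives
$$n\,\mathbb E\big[\mathbf 1_{\mathcal C}\min\{1,\omega(\mathbf x)\}\big]\le\mathbb E\sum_{t\in J}\min\{1,\|\Pi X_t\|_{G_t^{-1}}^2\}\le2\,\mathbb E\log\det G .$$
The last inequality uses $\min\{1,y\}\le2\log(1+y)$ and the matrix determinant lemma.

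The matrix $G-I$ has rank at most $N$ and expected trace at most $nkN\sigma^2$. By concavity, $\mathbb E\log\det G\le N\log(1+nk\sigma^2)\lesssim NL$. Combining this with (7) and Steps 1–2 proves (4).

**Step 5. From prediction to regret.** For the pilot, Lemmas 2 and 3 and (A2) give $n_0\|\theta_0-\theta^*\|^2\lesssim sL^4$ with high probability. We always have $b^2\le2s\|\theta_0-\theta^*\|^2\le8sr^2$. Hence $\mathbb Eb^2\lesssim s^2L^4/n_0$, and so $N\,\mathbb Eb^2\lesssim(s+N)L^4$.

Epoch $\tau$ starts only if $2^\tau\le T$. For large $C_2$, (4) thus shows that the error $\mathrm{err}_{\tau,j}$ of each completed call satisfies $\mathbb E\,\mathrm{err}_{\tau,j}^2\le V2^{j-\tau}$.

Fix $(\mathbf x,i)$, and let $j$ be the least index with $i\in A_{\tau,j}(\mathbf x)$. Then $2^j\delta_\tau\le\delta_\tau+2\hat g_{\tau-1}(\mathbf x,i)$. The inequality $z\le y/8+2z^2/y$, with $y=2^j\delta_\tau$, gives
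$$|f_\tau-f^*|(\mathbf x,i)\le\tfrac14\hat g_{\tau-1}(\mathbf x,i)+\xi_\tau(\mathbf x),\qquad\xi_\tau=\frac{\delta_\tau}8+\sum_{j=0}^\tau\frac{2\,\mathrm{err}_{\tau,j}^2}{2^j\delta_\tau}. \tag{8}$$
Since $\tau+1\lesssim L$, we have $\mathbb E\xi_\tau\lesssim\delta_\tau$.

Let $g(\mathbf x,i)=\max_{i'}f^*(\mathbf x,i')-f^*(\mathbf x,i)$ be the true gap. Define $\zeta_0(\mathbf x)=\max_i|f^*(\mathbf x,i)|$ and $\zeta_\tau=\zeta_{\tau-1}/2+\xi_\tau$. We claim that for all contexts and arms,
$$|f_\tau-f^*|\le g/2+\zeta_\tau\qquad\text{and}\qquad|\hat g_\tau-g|\le g/2+2\zeta_\tau. \tag{9}$$
The first inequality implies $|\max_if_\tau-\max_if^*|\le\zeta_\tau$, and hence the second. The first holds at $\tau=0$. If (9) holds at $\tau-1$, then (8) gives $|f_\tau-f^*|\le3g/8+\zeta_{\tau-1}/2+\xi_\tau$. This proves the claim.

Since $\mathbb E\zeta_0\lesssim\delta_0$ and $\delta_{\tau-1}/2=\delta_\tau/\sqrt2$, the recursion gives $\mathbb E\zeta_\tau\lesssim\delta_\tau$. By (9), a period of call $(\tau,j)$ has regret at most $2^{j+1}\delta_\tau+4\zeta_{\tau-1}(\mathbf X_t)$. The context $\mathbf X_t$ is independent of the function $\zeta_{\tau-1}$, so this has expectation $O(2^j\delta_\tau)$. The call lasts at most $2^{\tau-j+1}$ periods. The total over all epochs is therefore at most a constant times
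$$\sum_{\tau:\,2^\tau\le T}(\tau+1)2^\tau\delta_\tau\lesssim L^{3/2}\sqrt{VT}\lesssim L^7\sqrt{(s+N)T}.$$
Lemma 1 completes the proof. ∎

## B Proof of Theorem 2

The main step is the following proposition.

**Proposition 1.** *There is an absolute constant $C_3$ with the following property. Let $Q\ge4$ and $M$ be powers of two, let $q_0$ be a positive integer, and put*
$$q=q_0+m-2,\qquad p=Q^{-q},\qquad v=\lceil2M/(kp)\rceil .$$
*Suppose that*

1. *$q\le Q$ and $Q^{q_0}\ge2M^\ell$;*
2. *$q+2v\le s$ and $q+2M\le d$;*
3. *$M\ge C_3$, $kp\ge C_3\log T$ and $qM^3\le T$.*

*Then $\mathfrak R_m\gtrsim\sqrt{MT}$, even if $P_0$ is known.*

Steps 1–3 prove the proposition. Steps 4–5 deduce the theorem.

**Step 1. The covariate distribution.** There exist vectors $b_1,\dots,b_M\in\mathbb F_2^{1+\ell\log_2M}$ of which any $2\ell+1$ or fewer are linearly independent. They are the extended BCH columns $(1,x,x^3,\dots,x^{2\ell-1})$, $x\in\mathbb F_M$ (Alon et al., 1986). Indeed, a nonempty set of at most $2\ell+1$ columns with zero sum has even size, hence size at most $2\ell$. By repeated squaring, its power sums of orders $1,\dots,2\ell$ all vanish. This contradicts the invertibility of the Vandermonde matrix of its nonzero elements.

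Draw $z$ uniformly from $\mathbb F_Q^q$. Let $H$ be a $q_0\times q$ Vandermonde (Reed–Solomon) matrix with distinct nodes, so that any $q_0$ columns are independent. Let $y$ be the image of $Hz$ under a fixed $\mathbb F_2$-linear surjection onto $\mathbb F_2^{1+\ell\log_2M}$. Both maps exist by condition 1. Given any $m-2$ or fewer entries of $z$, the vector $y$ is uniform.

Independently, draw a uniform *type* $D\in\{1,\dots,M\}$ and uniform signs $\chi_1,\dots,\chi_M$. Put
$$W_j=(-1)^{\langle b_j,y\rangle+\mathbf 1\{D=j\}} .$$
Choose $\psi:\mathbb F_Q\to\{-1,0,1,2\}$ with $\psi(0)=2$, such that among the nonzero elements one maps to $0$, $Q/2$ map to $-1$, and $Q/2-2$ map to $1$. Then $\psi(z_a)$ is centered with variance $1+2/Q$. Let $P_0$ be the law of
$$X=\big(\psi(z_1),\dots,\psi(z_q),\ \chi_1,\chi_1W_1,\ \dots,\ \chi_M,\chi_MW_M\big),$$
padded with independent signs. We call the first $q$ coordinates *gates*.

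To check Assumption 3, select at most $m$ coordinates. If they contain no complete pair $(\chi_j,\chi_jW_j)$, the selected non-gate coordinates are independent uniform signs given $(z,D)$. Otherwise they contain at most $m-2$ gates and at most $\lfloor m/2\rfloor\le2\ell+1$ complete pairs. Given $D$ and the entries of $z$ at those gates, the $W_j$ of the complete pairs are independent and uniform. So again the selected non-gate coordinates are independent uniform signs, independent of the selected gates. The gates themselves are independent. This proves Assumption 3, and (A2) follows with $\rho=1$.

Given $(z,D)$, the non-gate part is centered and sub-Gaussian with variance proxy $2$. The gates have proxy $9/4$ by Hoeffding's lemma. Hence (A1) holds with $\sigma=2$.

**Step 2. The parameters.** Put $\gamma=1/(2\sqrt q)$ and $\eta=c\sqrt{M/T}$ for a small constant $c\le1/8$. For $S\subseteq\{1,\dots,M\}$ with $|S|\le v$, let $\theta_S$ have weight $\gamma$ on each gate and weights $(\eta/2,-\eta/2)$ on each pair in $S$. Then
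$$\langle X,\theta_S\rangle=\gamma\sum_{a=1}^q\psi(z_a)+\eta\sum_{j\in S}\chi_j\mathbf 1\{W_j=-1\}.$$
Condition 3 gives $v/M\le3/C_3$ and $\eta v\le\eta M\le\gamma/4$. In particular $\|\theta_S\|\le1$. By condition 2, $\|\theta_S\|_0\le s$.

Call an arm *open* if $z=0$, and *closed* otherwise. An open arm has $W_j=-1$ only at $j=D$, so its mean reward is $2\gamma q+\eta\chi_D\mathbf 1\{D\in S\}$. A closed arm has mean at most $2\gamma q-\gamma+\eta v$. It is therefore worse than every open arm by at least $\gamma/2\ge\eta$.

Fix a policy. We may assume that its expected regret is at most $\eta T$ under every $\theta_S$, since otherwise we are done. A period offers no open arm with probability at most $e^{-kp}\le1/T$. Hence the number $n_{\rm cl}$ of closed plays satisfies
$$\mathbb E_Sn_{\rm cl}\le2\eta T/\gamma+1,\qquad\text{so}\qquad\eta^2\,\mathbb E_Sn_{\rm cl}\le4c^3+c^2. \tag{10}$$

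**Step 3. The rewarding types are rarely found.** Put $\alpha=10^{-3}$ and $n_*=\lceil2T/(\alpha M)\rceil\le3T/(\alpha M)$. Take $C_3\ge90/\alpha$, so that $v\le M/2$ and $vn_*\le T/10$. Let $n_j$ count the plays of open arms of type $j$, and let $E_j=\{n_j\ge n_*\}$.

Let $|S|=v-1$ and $j\notin S$. The means under $\theta_S$ and $\theta_{S\cup\{j\}}$ differ by at most $\eta$. They differ only on closed arms and on open arms of type $j$. Stop the process when $n_j$ reaches $n_*$, or at time $T$. By the chain rule, the Kullback–Leibler divergence between the two stopped laws is at most $\eta^2(n_*+\mathbb E_Sn_{\rm cl})/2$. By (10), this is at most $2\alpha^2$ when $c$ is small. Pinsker's inequality gives
$$\mathbb P_{S\cup\{j\}}(E_j)\le\mathbb P_S(E_j)+\alpha .$$
At most $T/n_*\le\alpha M/2$ of the events $E_j$ can occur together. The average of $\mathbb P_S(E_j)$ over $j\notin S$ is thus at most $\alpha$. Consequently, if $S'$ is a uniform set of size $v$, the parameter is $\theta_{S'}$, and $j$ is uniform in $S'$, then $\mathbb P(E_j)\le2\alpha$.

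Let $B_j\ge n_j$ count the periods that offer an open arm of type $j$. It is binomial with success probability $\pi\le\min\{1,kp/M\}$. Since $v\pi\le3$ and $v\le T$, we have $\mathbb EB_j^2\le12T^2/v^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_{j'\in S'}n_{j'}\le vn_*+v\,\mathbb E[\mathbf 1_{E_j}B_j]\le\big(0.1+\sqrt{24\alpha}\big)T\le0.26\,T .$$

An arm is open with $D\in S'$ and $\chi_D=1$ with probability $pv/(2M)\ge1/k$. Each period offers such an arm with probability at least $1-1/e$. In such a period, the policy loses at least $\eta$ unless it plays an open arm with type in $S'$. Its average regret is therefore at least $(1-1/e-0.26)\eta T\ge\eta T/3$. This proves Proposition 1.

**Step 4. The term $\sqrt{sT}$.** This is a standard Assouad argument. Take $P_0=\mathcal N(0,I_d)$. Give the first $s$ coordinates of $\theta^*$ independent uniform signs and magnitude $\eta=c/\sqrt{T\log(2k)}$, and set the rest to zero. Since $T\ge s$, we have $\|\theta^*\|\le1$.

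By (2), flipping one sign changes the law of the history by a divergence $O(\eta^2T\log(2k))$. For small $c$, the total variation distance is at most $1/4$. Each coordinate of the posterior mean $\bar\theta_t$ before period $t$ then has expected absolute value at most $\eta/4$, and hence second moment at most $\eta^2/4$. So $\mathbb E\|\bar\theta_t\|\le\eta\sqrt s/2$.

Let $g_k\gtrsim\sqrt{\log(2k)}$ be the expected maximum of $k$ standard normals. The best arm earns $g_k\eta\sqrt s$ in expectation, while the policy earns at most $g_k\mathbb E\|\bar\theta_t\|$. Summing over $t$ gives $\mathfrak R_m\gtrsim\sqrt{sT}$.

**Step 5. Choosing the code.** Let $M_0$ be the minimum in Theorem 2. Let $M$ be the largest power of two not exceeding $c'M_0$, for a small constant $c'$. By Step 4, we may assume that $M_0/s$ exceeds a constant so large that $M\ge\max\{s,C_3\}$.

In particular $\kappa k^{-16/s}>s$, which forces $s>16(\ell+1)\ge4m$. It also gives $\kappa>s$, so $\kappa^\ell=sk/\kappa<k$. Hence $M^\ell\le k$, $\ell\le\log_2k$ and $m\lesssim L$.

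Put $\bar q=\lceil\log_2(2k)\rceil+m$. Let $Q$ be the least power of two that is at least $\max\{(2k)^{4/s},\bar q\}$, and let $q_0$ be the least positive integer with $Q^{q_0}\ge2M^\ell$. Then $q_0\le\min\{\lceil s/4\rceil,\lceil\log_2(2k)\rceil\}$, so $q\le\min\{s/2,\bar q\}$. Condition 1 holds. For small $c'$ we also have $q+2M\le d$ and $qM^3\le T$.

Since $Q^4\lesssim L^4k^{16/s}$, we have $MQ^4\le c''\kappa/L$, where $c''$ can be made as small as desired through $c'$. Minimality of $q_0$ gives
$$M/p\le2M^{\ell+1}Q^{m-1}\le2(MQ^4)^{\ell+1}\le2c''sk/L .$$
It follows that $v\le1+4c''s\le s/4$. Because $M\ge s$, it also follows that $kp\ge L/(2c'')\ge C_3\log T$. All conditions of Proposition 1 hold, so $\mathfrak R_m\gtrsim\sqrt{M_0T}$. ∎

## C Proof of Theorem 3

**Part (b).** Let $M$ be a sufficiently large power of two. Apply Proposition 1 with $Q=M^{\ell+1}$, $q_0=1$ and $k=T=Q^{m+2}$. Then $q=m-1$, $kp=Q^3$ and $v=1$, so $q+2v=m+1\le s$. The other conditions hold for large $M$. Finally, $M=k^{1/((\ell+1)(m+2))}$.

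**Part (a).** If $s\ge\log k$, then $\kappa\le(sk)^{4/s}=O(1)$. The claim follows from Theorem 1 when $T\ge s$, and from the bound $O(\sqrt L\,T)$ when $T<s$. Assume now that $s<\log k$. Powers of $s$ are then absorbed in $\tilde O$, and it suffices to obtain regret $\tilde O(\sqrt T)$.

We use the OFUL algorithm (Abbasi-Yadkori et al., 2011, Theorem 3, after rescaling). In dimension $d'$, suppose that the noise is conditionally $R$-sub-Gaussian and the parameter has norm at most $r$. With probability $1-\delta$, for all $n$ and as long as the offered covariates have norm at most $B$, its regret after $n$ periods is at most $\sqrt n$ times a polynomial in $d',R,r,B,\log(n/\delta)$.

**Step 1. The policy.** As in Wang et al. (2020), decisions read only a working set $S$ of coordinates. It is initially empty. Each phase runs a fresh copy of OFUL on the vectors $[X_{t,i}]_S$, with $R=\nu+\sigma r\sqrt s$ and $\delta=1/((s+1)T)$. While $S$ is empty, the policy plays arm 1.

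Put $\Lambda=CL$ and $\lambda=CL^2$ for a large constant $C$. After $n$ periods of a phase, compute the sum over that phase
$$\hat\mu=\sum_tY_t[X_t]_{S^c}.$$
End the phase as soon as $\|\hat\mu\|_\infty>8\Lambda\lambda\sqrt n$, and update $S$ as follows.

- If $|S|\le s-2$, add one coordinate maximizing $|\hat\mu_j|$.
- If $|S|=s-1$, add every $j$ with $|\hat\mu_j|\ge\|\hat\mu\|_\infty/(4\Lambda)$. The next phase is final and lasts until time $T$.

**Step 2. The selected coordinates.** Let $\Sigma_t=\mathbb E[X_tX_t^\top\mid\text{past}]$ and $\mu=\sum_t[\Sigma_t\theta^*]_{S^c}$. By (2), $\Sigma_t\preceq\Lambda\rho I$. Each coordinate of $\hat\mu-\mu$ is a martingale whose increments have conditional sub-exponential norm $O(L)$. By Bernstein's inequality and a union bound, with high probability $\|\hat\mu-\mu\|_\infty\le\lambda\sqrt n$ throughout all nonfinal phases. We work on this event. At the end of a phase, this error is less than $\|\hat\mu\|_\infty/(8\Lambda)$.

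Suppose that $S'$ is disjoint from $S$ and $|S|+|S'|\le s$. By Assumption 3, $[X_t]_{S'}$ has the law of $[X]_{S'}$, even given the past and all the vectors $[X_{t,i}]_S$. In every nonfinal phase, the $S^c\times S$ block of $\Sigma_t$ therefore vanishes, and its diagonal entries on $S^c$ are at least $\rho$.

If $|S|\le s-2$, the $S^c\times S^c$ block is diagonal. The added coordinate has $\mu_j\ne0$, so it lies in the support of $\theta^*$. By induction, $S$ is contained in the support in every nonfinal phase. When $|S|=s-1$, at most one support coordinate remains outside $S$. In both cases,
$$|\mu_j|\ge n\rho|\theta_j^*|\qquad\text{for all }j\notin S. \tag{11}$$

Suppose that the phase with $|S|=s-1$ ends, and write $h=\|\hat\mu\|_\infty$. Then $h/2\le\|\mu\|_\infty\le2h$. In particular, exactly one support coordinate $j^*$ remains. By (11),
$$\|\mu\|\le n\Lambda\rho|\theta^*_{j^*}|\le\Lambda|\mu_{j^*}|\le2\Lambda h .$$
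Thus $|\mu_{j^*}|\ge h/(2\Lambda)$, and $j^*$ is added. Every added coordinate has $|\mu_j|\ge h/(8\Lambda)$, so at most $256\Lambda^4$ are added. The final working set contains the support and has size $\tilde O(1)$.

**Step 3. The regret.** In a nonfinal phase, each omitted term $\theta^*_j[X_t]_j$ is conditionally centered and $\sigma|\theta^*_j|$-sub-Gaussian. By Hölder's inequality, these terms together with $\varepsilon_t$ form conditionally $R$-sub-Gaussian noise. In the final phase nothing is omitted. With high probability all offered entries are $O(\sqrt L)$. So in each phase OFUL has regret $\tilde O(\sqrt T)$ with respect to $[\theta^*]_S$.

If a nonfinal phase lasts $n+1$ periods, it did not end after $n$ periods. By (11), $n|\theta^*_j|\lesssim\Lambda\lambda\sqrt n$ for all $j\notin S$. The omitted coordinates add regret $O(\sqrt L\,(n+1)\|[\theta^*]_{S^c}\|_1)=\tilde O(\sqrt T)$.

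There are at most $s+1$ phases. By (2) and Cauchy–Schwarz, the failure events contribute $O(\sqrt{LT})$ to the expected regret. ∎

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

If $\ell=0$, then $N\ge sk$ and there is nothing to prove. Otherwise put $\ell'=\min\{\ell,\lceil\log(sk)\rceil\}$ and $\kappa'=(sk)^{1/(\ell'+1)}$. Then $1\le\ell'\le2L$ and $\kappa'\le e\kappa$.

Let $\Pi$ be a projection of rank $N$, and put $Z=X^\top\Pi X-\mathbb EX^\top\Pi X$. Each monomial of $Z^{2\ell'}$ involves at most $4\ell'\le m$ coordinates. Hence $\mathbb EZ^{2\ell'}$ is unchanged if $P_0$ is replaced by the product of its marginals.

For independent centered $\sigma$-sub-Gaussian coordinates, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\|Z\|_{L^p}\lesssim\sigma^2\big(\sqrt p\,\|\Pi\|_F+p\,\|\Pi\|_{\rm op}\big)\qquad(p\ge2).$$
Thus $\|Z\|_{L^{2\ell'}}\lesssim\ell'\sqrt N$. Since $\mathbb EX^\top\Pi X\ge\rho N$, Markov's inequality gives, for a constant $C'$ and for $C$ large,
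$$\mathbb P\big(\|\Pi X\|^2\le\rho N/2\big)\le\Big(\frac{C'\ell'^2}{N}\Big)^{\ell'}\le\kappa'^{-\ell'}=\frac{\kappa'}{sk}\le\frac N{sk}.\qquad∎$$

### D.2 Proof of Lemma 2

Bounds of this type are known (Srebro et al., 2010). We prove the version we need by Maurey's sampling argument, as used by Schapire et al. (1998).

Let $B=3\sigma\sqrt L$, and replace a tuple by zero if one of its entries exceeds $B$ in absolute value. With high probability no sample changes, and $n\,\mathbb EF_\Delta^2$ changes by $O(\|\Delta\|_1^2)$. We may thus assume that all entries are bounded by $B$. By homogeneity, take $\|\Delta\|_1=1$.

Let $\Gamma=\{B2^{-j}:1\le j\le\lceil\log_2T\rceil\}$. For $\gamma\in\Gamma$, put $q=\lceil32B^2\gamma^{-2}\log(2kT)\rceil$. Let $\tilde\Delta$ be the average of $q$ independent vectors, each equal to $\operatorname{sign}(\Delta_j)e_j$ with probability $|\Delta_j|$. For each fixed tuple, Hoeffding's inequality gives
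$$\mathbb P_{\tilde\Delta}\big(|F_{\tilde\Delta}-F_\Delta|>\gamma/4\big)\le1/T .$$

The vector $\tilde\Delta$ lies in a set of size at most $(2d)^q$ that does not depend on $\Delta$. Let $(P,P')$ be the true and empirical laws, in either order. By multiplicative Chernoff bounds and a union bound, with high probability
$$P(F_{\tilde\Delta}>3\gamma/4)\le2P'(F_{\tilde\Delta}>3\gamma/4)+\frac{CL^3}{n\gamma^2}$$
for all $\gamma\in\Gamma$ and all possible values of $\tilde\Delta$. Averaging over $\tilde\Delta$ gives, for every $\Delta$,
$$P(F_\Delta>\gamma)\le2P'(F_\Delta>\gamma/2)+\frac{C'L^3}{n\gamma^2}.$$
For $0\le F\le B$ we have
$$F^2\le\frac{B^2}{T^2}+4\sum_{\gamma\in\Gamma}\gamma^2\mathbf 1\{F>\gamma\},\qquad\sum_{\gamma\in\Gamma}\gamma^2\mathbf 1\{F>\gamma/2\}\le6F^2 .$$
Therefore $\mathbb E_PF_\Delta^2\le48\,\mathbb E_{P'}F_\Delta^2+O(L^4/n)$, which gives both inequalities. ∎

### D.3 Proof of Lemma 3

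The vector $\hat\Delta$ is $2s$-sparse and has norm at most $2r$, so $\|\hat\Delta\|_1^2\le8sr^2$. Let $\mathbb X$ be the design matrix. Optimality of $\hat\theta$ gives $\|\mathbb X\hat\Delta\|^2\le2\langle\varepsilon,\mathbb X\hat\Delta\rangle$. Hence $\|\mathbb X\hat\Delta\|\le2\max_W\|\Pi_W\varepsilon\|$, where $W$ ranges over the spans of at most $2s$ columns of $\mathbb X$.

There are at most $(d+1)^{2s}$ such spans, and the unit sphere of each has a $1/2$-net of size at most $5^{2s}$. A sub-Gaussian union bound gives $\max_W\|\Pi_W\varepsilon\|^2\lesssim sL$ with high probability. ∎
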